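# Minimax conditional density estimation using local prior knowledge for truncated and censored data: the chain number of the filter

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how accurately a conditional density can be estimated at a point from left truncated and right censored data when prior knowledge is available only near that point. There the density is a known guide times a twice differentiable correction. At smaller values the hazard is only Hölder continuous of order $s\le 1$ in $p$ covariates. The filter may depend on the covariates through any density bounded away from zero and infinity. For filters with finitely many truncation and censoring levels, none close to the point, we obtain the minimax rate up to constants, uniformly in the quality of the guide. It is governed by the smallest number $K$ of observation windows that must be joined to reach the point. For small $s/p$, every $K$ gives a different exponent. If the guide is exact up to a constant factor, the rate is $n^{-1/2}+n^{-K/\{2+(K-1)p/s\}}$. Recording the censoring level of uncensored observations can lower $K$ and thereby improve the rate by a power of $n$.

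**Keywords** Censoring · Matching · Minimax lower bound · Multiplicative correction · Prior knowledge · Truncation

## 1 Introduction

Consider $n$ independent insurance claims, each with a size $Y$ and a vector $X$ of $p$ covariates. The target is the conditional density $f_x(t)$ at a large claim size $t$. The claims are filtered: a loss below the deductible $T$ is never reported, and a loss above the policy limit $C$ is entered as $C$.

Buch-Kromann and Nielsen (2012) estimate $f_x(t)$ by weighting the kernel hazard estimator of Nielsen and Linton (1995) with an estimated survival function. They refine it by a tail flattening transformation and by multiplicative correction of a guide $h$, in the spirit of Hjort and Glad (1995). For $p=1$ their rate is $n^{-1/3}$, and the bias involves the first two derivatives of the correction $f/h$. If these derivatives have size $\rho$, the expansions suggest an error of order $(\rho/n)^{1/3}$, which approaches $n^{-1/2}$ for a very good guide.

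That analysis treats an undersmoothed survival estimator as known. Its smoothness assumption is stated at the point $(x,t)$, but the undersmoothing step also draws on smoothness at all smaller claim sizes. The distinction matters when a guide is trusted only in the tail. Without filtering, the behaviour of small claims is irrelevant to $f_x(t)$. With filtering, the density is recovered as a hazard times a survival function, and the latter collects every irregularity below $t$.

We ask how much can be gained from prior knowledge that holds only near $t$. Below that neighbourhood we assume Hölder continuity of order $s\le1$ in the covariates, and we impose no smoothness on the way contracts depend on the covariates. For a finite list of contracts, with no deductible or limit near $t$, we find the minimax rate. Its dependence on the contracts is through one integer $K$, the number of observation windows needed to cover $(0,t]$. The optimal estimator assembles an artificial unfiltered claim from $K$ claims with nearly equal covariates. The lower bound shows that smaller groups cannot replace these, and it applies to all estimators, whatever transformation or correction they use.

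Kernel methods for filtered data, such as Beran (1981), Nielsen (1998) and Linton et al. (2011), rely on smoothness throughout the range of integration. The closest minimax results concern a smooth difference of two rough regression functions. Gao and Han (2020) keep only well matched pairs. For a difference of smoothness $\gamma\le1$ they obtain, up to logarithms, a rate containing the term $n^{-2/(2+p/\gamma+p/s)}$. With $\gamma=2$ this is the form of our rate for $K=2$ and $\rho=1$, and our first estimator extends their idea. Kennedy et al. (2024) give pointwise bounds, using in the lower bound a covariate density with holes. Hou and Li (2026) study the effect of a rough design in that problem. That unknown selection probabilities can make estimation harder goes back at least to Robins and Ritov (1997). To our knowledge, the exponents for $K\ge3$ and their determination by the filter are new.

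Our lower bound uses mixtures as in Robins et al. (2009), and moment matching over clusters of design points as in Shen et al. (2020). Aronow and Lopatto (2026) match moments weighted by a random design density. The additional ingredients here are a decomposition of the filter into $K$ signed parts and a matching lemma for clusters of up to $K-1$ claims.

Section 2 sets up the model and Sect. 3 defines the estimators. The risk bounds are stated in Sect. 4 and illustrated in Sect. 5. Section 6 concludes, and the proofs are in the appendices.

## 2 The model

The covariate lies in $\mathcal X=[-1,1]^p$, with uniform distribution $\nu$ and maximum norm $|\cdot|$. Given $X=x$, a loss has hazard $\alpha_x$, survival function $S_x>0$ and density $f_x=\alpha_xS_x$. We fix $t>\tau>0$, put $J=[t-\tau,t+\tau]$, and estimate $f_0(t)$, the density at $x=0$.

A *contract* is a pair $(T,C)$ with $0\le T<C\le\infty$, and a *tariff* is a probability distribution $G$ of contracts. For a reported claim, $(X,T,C)$ has an unknown density $q$ with respect to $\nu\otimes G$. Given these variables, $Y$ has density $f_X(y)/S_X(T)$ on $y>T$. This is the usual model in which loss and contract are independent given $X$ before truncation.

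Put $\tilde Y=Y\wedge C$ and $D=I(Y\le C)$. We observe $n$ independent copies of $(X,W,\tilde Y,D)$, where $W$ is the recorded part of the contract:

- with *recorded limits*, $W=(T,C)$;
- with *unrecorded limits*, $W=T$, as in Buch-Kromann and Nielsen (2012).

The counting process $N(y)=I(\tilde Y\le y,D=1)$ has intensity $\alpha_X(y)R(y)$, where $R(y)=I(T<y\le\tilde Y)$.

**Chains.** An interval $(a,a']$ is a *link* if there is a set $\mathcal W$ such that the event $\{W\in\mathcal W,\ C>a\}$ has positive $G$-probability and implies $T\le a$ and $C\ge a'$ almost surely. A claim with $W\in\mathcal W$ and $\tilde Y>a$ is called *eligible* for the link. Already at level $a$, such a claim is known to be safe from censoring before $a'$. A *chain of length $K$* consists of links $(t_{j-1},t_j]$ with

$$0=t_0<\dots<t_{K-1}<t-\tau,\qquad t_K=t+\tau .$$

**Separated intervals.** Intervals $I_j=(a_j,a_j')$ with $0\le a_1<a_1'\le a_2<\dots<a_K'\le t-\tau$ are *separated* if, for some constant $\Lambda$ and $j=2,\dots,K$,

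$$G(C>a_j\mid W)\le\Lambda\,G(a'_{j-1}\le C\le a_j\mid W)\quad\text{a.s. on }\{T<a'_{j-1}\}.\tag{1}$$

Thus a claim that could be followed from one interval into the next could also, as far as $W$ tells, be censored between them.

**The chain number.** Suppose that $G$ has finite support. If a value of $W$ has deductible $T$ and possible limits $C_1<\dots<C_m$, its *windows* are $(T,C_1],(C_1,C_2],\dots,(C_{m-1},C_m]$. With recorded limits the windows are simply the layers $(T,C]$. The *chain number* is the smallest number of windows that cover $(0,t]$. It is unchanged by increasing transformations of the claim axis.

## 3 Estimating the conditional density

Let the guide $h_x$ be a known conditional density, and write $c_x(y)=f_x(y)/h_x(y)$. For a bandwidth $d\le1$, put $\mathcal X_d=[-d,d]^p$ and

$$P(x,y)=\{1,\ x/d,\ (y-t)/d\}^\top I(x\in\mathcal X_d,\ |y-t|\le\tau d).$$

Both estimators use local linear fits. We write $[\Gamma^{-1}V]$ for the first coordinate of $\Gamma^{-1}V$, truncated to a fixed bounded interval known to contain the target. If $\Gamma$ is singular, any point of the interval is used.

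Some subsamples are given Poisson sizes so that disjoint covariate regions become independent. If these sizes require more claims than are available, the estimator is set to zero. This has exponentially small probability and is ignored below.

### 3.1 The chained density estimator

Suppose a chain of length $K$ is given. We factorise

$$f_x(y)=h_x(y)\,\theta(x)\,g(x,y),\qquad \theta(x)=\int_Jc_x(y)\,dy,\qquad g(x,y)=c_x(y)/\theta(x).$$

To estimate $\theta(0)$, take $K$ disjoint subsamples with independent Poisson sizes of mean $n/(2K)$. Divide $\mathcal X_d$ into cubes of side $b$ with centres $x_z$. Call a cube *complete* if, for every $j$, it contains the covariate of a claim from subsample $j$ that is eligible for link $j$. In each complete cube, choose such claims $(X_{zj},Y_{zj})$ at random and form

$$Z_z=\prod_{j<K}I(Y_{zj}>t_j)\cdot\frac{I(Y_{zK}\in J)}{h_{X_{zK}}(Y_{zK})}.$$

Eligibility makes every factor observable. With $P_z=(1,x_z/d)^\top$ and sums over complete cubes, let

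$$\hat\theta=\Big[\Big(\sum P_zP_z^\top\Big)^{-1}\sum P_zZ_z\Big].$$

The factor $g$ needs only the last link. Using the whole sample, let $E_i=1/h_{X_i}(Y_i)$ if claim $i$ is eligible for that link and $Y_i\in J$, and let $E_i=0$ otherwise. Put

$$\hat g=\Big[\Big(\sum_iE_i\int PP^\top(X_i,y)\,dy\Big)^{-1}\sum_iE_iP(X_i,Y_i)\Big].$$

The *chained density estimator* is

$$\hat f=h_0(t)\,\hat\theta\,\hat g.\tag{2}$$

### 3.2 The spliced density estimator

With continuously distributed, unrecorded limits there may be no chain. We then take a main sample of $\lfloor n/2\rfloor$ claims and a disjoint auxiliary sample of Poisson size with mean $n/4$.

For a given $x$, follow at each level $y$ the auxiliary claim nearest to $x$ among those at risk at $y$, if there is one. Let $N_x^*(y)$ count the events up to $y$ that occur to a claim while it is being followed, and put $\hat S_x(y)=I\{N_x^*(y)=0\}$. With sums over the main sample, the *spliced density estimator* is

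$$\tilde f=h_0(t)\Big[\Big(\sum_i\int PP^\top(X_i,y)R_i(y)\,dy\Big)^{-1}\sum_i\int P(X_i,y)\frac{\hat S_{X_i}(y)}{h_{X_i}(y)}\,dN_i(y)\Big].\tag{3}$$

This is a local linear form of the guided estimator of Buch-Kromann and Nielsen (2012), with the undersmoothing carried down to a single neighbour.

## 4 Asymptotic properties

The intuition is algebraic. Along a chain, the probability of a loss in $J$ is a product of $K$ ratios of occurrences to exposures. The exposures are rough and cannot be estimated, so the denominators must be cleared. This produces an identity of degree $K$, and estimating its terms takes $K$ claims with nearly the same covariate.

Fix $L>1$ and $0<s\le1$, and let $0\le\rho\le1$.

**Assumption A**

1. $1/L\le q\le L$.
2. For $y\le t+\tau$, we have $1/L\le\alpha_x(y)\le L$ and $|\alpha_x(y)-\alpha_{x'}(y)|\le L|x-x'|^s$.
3. On $\mathcal X\times J$, the correction $c$ is twice continuously differentiable, and its partial derivatives of orders one and two are bounded by $\rho$.

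The guide is any fixed conditional density with positive survival function whose hazard $\alpha^h$ satisfies A2 with a constant smaller than $L$. The value $\rho=1$ describes a guide of no particular merit. The value $\rho=0$ describes a guide that is exact on $\mathcal X\times J$ up to one unknown factor.

Define the minimax risk

$$\mathcal R_n=\inf_{\hat f}\ \sup_{(f,q)\text{ satisfying A}}\mathbb E|\hat f-f_0(t)|.$$

All bounds hold for $n\ge n_0$. Neither $n_0$ nor the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on $n$, $\rho$ or $(f,q)$. They may depend on everything else, including $K$.

Put $d(r)=\min\{1,(r/\rho)^{1/2}\}$, with $d(r)=1$ if $\rho=0$. Note that $r\le d(r)$ for $r\le1$. Let $r_n^*$ and $r_{n,K}$ solve, respectively,

$$nr^2d(r)^{p+1}=1,\qquad nr^2d(r)^p\,(nr^{p/s})^{K-1}=1.\tag{4}$$

Both left sides increase in $r$, and the solutions are

$$r_n^*=\max\big\{n^{-1/2},\ (\rho^{p+1}n^{-2})^{1/(p+5)}\big\},$$

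$$r_{n,K}=\max\Big\{n^{-\frac{K}{2+(K-1)p/s}},\ (\rho^{p/2}n^{-K})^{\frac1{2+p/2+(K-1)p/s}}\Big\}.$$

The first is the rate without filtering. For $\rho=1$ it is the classical rate of Stone (1980).

**Theorem 1** (Chained density estimator) *Suppose that Assumption A holds and that the tariff has a chain of length $K$. Let $r=\max(r_n^*,r_{n,K})$ and $d=d(r)$. Let $b$ be the largest number not exceeding $\min(r^{1/s},n^{-1/p})$ for which $2d/b$ is an integer. Then*

$$\mathbb E|\hat f-f_0(t)|\lesssim r_n^*+r_{n,K}.$$

*Proof* See Appendix A. □

**Theorem 2** (Lower bound) *Suppose that the tariff has $K$ separated intervals. Then*

$$\mathcal R_n\gtrsim r_n^*+r_{n,K}.$$

*Proof* See Appendix B. □

When $r_{n,K}>r_n^*$, the proof uses only densities for which $f_x(y)/h_x(y)$ does not depend on $y$ for $y\ge t-\tau$. Knowing the exact shape of the whole tail therefore does not remove the term $r_{n,K}$.

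For finite tariffs the two bounds meet, which gives our main result.

**Theorem 3** (Minimax rate for a finite tariff) *Suppose that $G$ has finite support, that its layers $(T,C]$ cover $(0,t+\tau]$, and that no deductible or limit lies in $J$. Let $K$ be the chain number, for recorded or unrecorded limits as the case may be. Then, uniformly in $0\le\rho\le1$,*

$$\mathcal R_n\asymp r_n^*+r_{n,K}.$$

*Proof* See Appendix C. □

For fixed $\rho$, the exponent of $r_{n,K}$ tends to $s/p$ as $K\to\infty$. No tariff with exposure bounded below is worse than this limit.

**Theorem 4** (Spliced density estimator) *Suppose that Assumption A holds and that $\inf_{0<y\le t+\tau}G(T<y\le C)>0$. With $d=d(r_n^*)$,*

$$\mathbb E|\tilde f-f_0(t)|\lesssim r_n^*+n^{-s/p}.$$

*Proof* See Appendix D. □

## 5 Examples

### 5.1 The value of prior knowledge

Table 1 evaluates Theorem 3. With eight covariates and Lipschitz hazards, a guide that is exact up to a factor raises the exponent from $2/13$ to $1/2$ when $K=1$. When $K=3$, it raises the exponent only from $3/22$ to $1/6$.

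**Table 1** The exponent $e$ in $\mathcal R_n\asymp n^{-e}$

| $p$ | $s$ | $\rho$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ | Limit |
|---|---|---|---|---|---|---|---|
| 1 | 1/4 | 1 | 1/3 | 4/13 | 2/7 | 8/29 | 1/4 |
| 1 | 1/4 | 0 | 1/2 | 1/3 | 3/10 | 2/7 | 1/4 |
| 3 | 1 | 0 | 1/2 | 2/5 | 3/8 | 4/11 | 1/3 |
| 8 | 1 | 1 | 2/13 | 1/7 | 3/22 | 2/15 | 1/8 |
| 8 | 1 | 0 | 1/2 | 1/5 | 1/6 | 2/13 | 1/8 |

For $p=1$ and $\rho=1$, the rate $n^{-1/3}$ is attainable exactly when

$$s\ge\frac{2(K-1)}{6K-5}.$$

For $\rho=0$ and $K\ge2$, the rate $n^{-1/2}$ is attainable exactly when $s\ge p/2$.

### 5.2 Three tariffs

*Standard limits.* Suppose that there are no deductibles and that the tariff offers unlimited cover together with $m$ limits below $t-\tau$. With recorded limits, $K=1$: one keeps the unlimited policies, a selection also used by Candès et al. (2023). With unrecorded limits, $K=m+1$, however small the fixed share of limited policies. The limit of an uncensored claim does not enter the likelihood for the hazard, yet recording it can change the minimax exponent.

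*Layers of fixed width.* Let $C=T+1$, where $T$ has an atom at zero and a positive density on $(0,t+\tau)$. Suppose that $J$ contains no integer, and let $K=\lceil t\rceil$. For small $\epsilon$, the points $t_j=j(1-\epsilon)$, $j<K$, define a chain. The intervals with $a_j=(j-1)(1+\epsilon)$ and $a_j'=a_j+\epsilon$ are separated, since the left side of (1) vanishes. Theorems 1 and 2 give $\mathcal R_n\asymp r_n^*+r_{n,\lceil t\rceil}$. For small $s/p$, the exponent thus falls step by step as $t$ moves into the tail.

*Continuous limits.* This example is modelled on the filtering schemes of Buch-Kromann and Nielsen (2012), except that $q$ lets the filter depend on $X$. Let $T$ and $C$ be independent under $G$, with $G(T=0)>0$ and $G(C\ge t+\tau)>0$. Suppose that $C$ has infinitely many support points in $(0,t-\tau)$.

With recorded limits there is a chain of length one, so $\mathcal R_n\asymp r_n^*$. With unrecorded limits, deleting small closed neighbourhoods of $K-1$ support points from $(0,t-\tau)$ leaves $K$ separated intervals, for every $K$. Hence, for every $\epsilon>0$,

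$$r_n^*+n^{-s/p-\epsilon}\lesssim\mathcal R_n\lesssim r_n^*+n^{-s/p}.$$

## 6 Conclusion

When prior knowledge is local and the dependence on covariates is rough elsewhere, the possible gain from multiplicative correction is limited by the number of observation windows needed to reach the claim size of interest. For the finite tariffs of Theorem 3 we have determined this limit up to constants. The results require $s\le1$ and a known guide, and the estimators use the constants in Assumption A. Higher smoothness and adaptation are not treated. For continuous unrecorded limits we obtain the exponent but not the exact order.

## Appendix A: Proof of Theorem 1

**Lemma 1** *Let $\Gamma$ be a random symmetric matrix and $V$ a random vector, of fixed dimension. Let $\gamma$ be a bounded deterministic vector whose first coordinate is the target, and let $v\gtrsim1$. Suppose that*

$$\lambda_{\min}(\mathbb E\Gamma)\gtrsim v,\qquad \mathbb E\|\Gamma-\mathbb E\Gamma\|^2+\mathbb E\|V-\mathbb EV\|^2\lesssim v,\qquad\|\mathbb E(V-\Gamma\gamma)\|\lesssim vr.$$

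*Then $\mathbb E|[\Gamma^{-1}V]-\gamma_1|\lesssim r+v^{-1/2}$.*

*Proof* By Chebyshev's inequality, $\lambda_{\min}(\Gamma)\gtrsim v$ outside an event of probability $O(1/v)$. On that event the error is bounded. Outside it, the error is $O(\|V-\Gamma\gamma\|/v)$, which has mean $O(r+v^{-1/2})$. □

By A2, the functions $f$, $h$ and $S$ are bounded away from zero and infinity for $y\le t+\tau$. So are $c$, $\theta$ and $g$. The first and second derivatives of $\theta$ and $g$ are $O(\rho)$, and $\rho d^2\le r$.

We begin with $\hat\theta$. The covariates of eligible claims in the $K$ subsamples form independent Poisson processes with intensities of order $n$. Since $nb^p\le1$, each cube is complete with probability of order $(nb^p)^K$, and different cubes are independent. Put

$$v=(d/b)^p(nb^p)^K=nd^p(nb^p)^{K-1}.$$

As $r^{1/s}\le d$, there are at least two cubes along each axis, and $b\asymp\min(r^{1/s},n^{-1/p})$. Hence the sum of $P_zP_z^\top$ over all cubes has smallest eigenvalue of order $(d/b)^p$. The $Z_z$ are bounded, so the first two conditions of Lemma 1 hold.

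Given all covariates, contracts, eligibility indicators and selections, the mean of $Z_z$ is

$$\prod_{j<K}\frac{S_{X_{zj}}(t_j)}{S_{X_{zj}}(t_{j-1})}\cdot\frac{\theta(X_{zK})}{S_{X_{zK}}(t_{K-1})}=\theta(x_z)+O(b^s).$$

Indeed, replacing each covariate by $x_z$ costs $O(b^s)$, after which the product telescopes. With $\gamma=\{\theta(0),d\nabla\theta(0)\}$, this mean is $P_z^\top\gamma+O(b^s+\rho d^2)$, which gives the third condition. By (4),

$$v\asymp\min\{nd^p,\ nd^p(nr^{p/s})^{K-1}\}\ge r^{-2}.$$

Thus $\mathbb E|\hat\theta-\theta(0)|\lesssim r$.

For $\hat g$, let $w(x)S_x(t_{K-1})$ be the $\nu$-subdensity of $X$ on the event of eligibility for the last link. Then $w\asymp1$, and the matrix and vector in $\hat g$ satisfy

$$\mathbb E\Gamma=n\iint w\theta\,PP^\top\,dy\,d\nu,\qquad\mathbb EV=n\iint w\theta\,Pg\,dy\,d\nu.$$

The summands of $V$ are bounded and nonzero with probability $O(d^{p+1})$. Those of $\Gamma$ are $O(d)$ and nonzero with probability $O(d^p)$. Lemma 1 applies with $v=nd^{p+1}\ge r^{-2}$ and $\gamma=\{g(0,t),d\nabla g(0,t)\}$. Hence $\mathbb E|\hat g-g(0,t)|\lesssim r$. Since the factors in (2) are bounded, the theorem follows. □

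## Appendix B: Proof of Theorem 2

We use Le Cam's inequality in the following form. If two priors on the model give the target the constant values $\vartheta_0$ and $\vartheta_1$, then

$$\mathcal R_n\ge\tfrac12|\vartheta_0-\vartheta_1|(1-H),\tag{5}$$

where $H^2=\int(\sqrt{dQ_0}-\sqrt{dQ_1})^2$ for the two mixture distributions of the sample. Recall that $H^2$ is subadditive over independent coordinates and at most the $\chi^2$ divergence.

For $d=d(r)<1$, put $\omega_d(x)=\omega(x/d)$, where $0\le\omega\le1$ is smooth, is supported in $(-1,1)^p$, and has $\omega(0)=1$. For $d=1$, put $\omega_d\equiv1$. In both cases the first and second derivatives of $r\omega_d$ are $O(\rho)$. The same symbol denotes the one-dimensional version.

### B.1 The term $r_n^*$

Let $r=r_n^*$, $d=d(r)$, $\delta=\epsilon r$ and $q\equiv1$. Compare $h$ with

$$f_x(y)=h_x(y)\big[1+\delta\,\omega_d(x)\,\omega_d\{(y-t)/\tau\}\big],\qquad y\le t+\tau,$$

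continued above $t+\tau$ by the multiple of $h_x$ that gives total mass one. The $s$-Hölder norm in $x$ of $\alpha-\alpha^h$ is $O(\delta/d)=O(\epsilon)$ for $y\le t+\tau$. So Assumption A holds for small $\epsilon$.

The ratio of the two survival functions is $1+O(\delta d)$. The likelihood ratio of $(X,T,C,Y)$ is therefore $1+O(\delta)$ on a set of probability $O(d^{p+1})$. It is $1+O(\delta d)$ on the rest of $\{X\in\mathcal X_d\}$, and one elsewhere. Hence $H^2\lesssim n\delta^2d^{p+1}=\epsilon^2$, and (5) gives $\mathcal R_n\gtrsim r_n^*$.

From now on let $r=r_{n,K}>r_n^*$ and $d=d(r)$. By (4), $(nr^{p/s})^{K-1}<d\le1$. Thus $K\ge2$ and

$$nr^{p/s}<1.\tag{6}$$

### B.2 Splitting the tariff

Put $\chi_1=1$ and $\chi_{K+1}=0$. For $2\le j\le K$, let $\Delta_j=[a'_{j-1},a_j]$. Put $\chi_j=1$ if $T\ge a'_{j-1}$, and otherwise

$$\chi_j=I(C>a_j)-I(C\in\Delta_j)\frac{G(C>a_j\mid W)}{G(C\in\Delta_j\mid W)},$$

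with $0/0=0$. By (1), $\chi_j$ is bounded and has conditional mean zero given $W$ on $\{T<a'_{j-1}\}$. Moreover, $\chi_j=0$ if $C<a'_{j-1}$, and $\chi_j=1$ if $C>a_j$.

Let $\kappa_j=\chi_j-\chi_{j+1}$ and $A_j=[a'_{j-1},a_{j+1}]$, where $a_0'=0$ and $a_{K+1}=\infty$. The bounded functions $\kappa_j(T,C)$ sum to one, and the properties above give

$$\kappa_j=0\ \text{ if }C\notin A_j,\qquad \mathbb E_G\{\kappa_jI(C\ge y)\mid W\}=0\ \text{ if }y>T,\ y\notin A_j.\tag{7}$$

So the signed tariff $\kappa_jG$ produces no observable exposure in $I_i$ for $i\ne j$.

Let $\beta_j$ be a smooth probability density supported in $I_j$, with distribution function $B_j$. Fix $x$. For $u\in\mathbb R^K$ near zero and $\pi\in\mathbb R^K$ near $(1,\dots,1)$, take the hazard and unnormalised contract density

$$\alpha_x=\alpha^h_x+\sum_ju_j\beta_j,\qquad\tilde q=\sum_j\pi_j\kappa_j\exp\Big[\sum_{i<j}u_i\{1-B_i(T)\}\Big].\tag{8}$$

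The $j$th exponential is a function of $W$ and equals one if $T\ge a'_{j-1}$. If $T<a'_{j-1}$, then $\mathbb E_G(\kappa_j\mid W)=0$. Therefore the total mass

$$m=\int\tilde q\,dG=\sum_j\pi_j\,\mathbb E_G\kappa_j\tag{9}$$

does not depend on $u$.

Let $Q_x$ be the law of the record $o=(W,\tilde Y,D)$ when $u=0$ and $\tilde q=1$. Under (8), the probability of surviving from $T$ to $y$ is multiplied by $\exp[-\sum_iu_i\{B_i(y)-B_i(T)\}]$. By (7), term $j$ of $\tilde q$ contributes only to records with $\tilde Y=y\in A_j$. For such $y$, the terms with $i>j$ in the exponent vanish, and those with $i<j$ cancel against the exponential in (8).

The unnormalised density of the record with respect to $Q_x$ is consequently

$$\ell(x,o)=\sum_j\pi_j\,\ell_j(x,o,u_j),\tag{10}$$

where, for $\tilde Y=y$,

$$\ell_j=e^{-u_j\{B_j(y)-B_j(T)\}}\times\begin{cases}\kappa_j(T,y),&D=0,\\ \mathbb E_G(\kappa_j\mid W,C\ge y)\,\{1+u_j\beta_j(y)/\alpha^h_x(y)\},&D=1.\end{cases}$$

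Each $\ell_j$ and each of its derivatives in $u_j$ is bounded uniformly in $x$, $o$ and $|u_j|\le1$. The important feature of (10) is that $u_j$ appears only in the term carrying the factor $\pi_j$.

### B.3 Matching moments

**Lemma 2** *For every integer $M\ge1$ and $\eta\in(0,1)$, there are $\sigma>0$ and two laws $\mu_0,\mu_1$ of $(\Pi,U)\in[1-\eta,1+\eta]^K\times[-2,2]^K$ with the following properties.*

1. *Under $\mu_\iota$, $\sum_jU_j=\iota\sigma$.*
2. *$\Pi$ has the same distribution under both laws.*
3. *The monomial $\prod_j\Pi_j^{k_j}U_j^{e_j}$ has the same mean under both laws whenever $\sum k_j\le K-1$, $\sum e_j\le M$, and $e_j=0$ for every $j$ with $k_j=0$.*

*Proof* Let $\mathcal G\subset[1-\eta,1+\eta]$ have $K$ points. Let $\mu_0$ be uniform on

$$\mathcal G^K\times\Big\{u\in[-1,1]^K:\sum_ju_j=0\Big\}.$$

The monomials $\pi^k$ with $0\le k_j\le K-1$ form a basis for the functions on $\mathcal G^K$. Let the vector $\Phi$ list these and the monomials in property 3, without repetition.

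The entries of $\Phi$ are linearly independent in $L^2(\mu_0)$. To see this, write a linear relation as $\sum_k\pi^kF_k(u)=0$. Each polynomial $F_k$ must vanish on the slice $\sum u_j=0$. But $F_k$ involves at most $K-1$ coordinates, and on the slice any $K-1$ coordinates fill a set with nonempty interior. Hence $F_k=0$.

Let $\mu^\sigma$ be the image of $\mu_0$ under $u_K\mapsto u_K+\sigma$. By continuity, $\Sigma_\sigma=\int\Phi\Phi^\top d\mu^\sigma$ has a bounded inverse for small $\sigma$. Define

$$d\mu_1=\Big\{1+\Phi^\top\Sigma_\sigma^{-1}\int\Phi\,d(\mu_0-\mu^\sigma)\Big\}\,d\mu^\sigma.$$

The expression in braces is $1+O(\sigma)$, so it is positive for small $\sigma$. Also $\int\Phi\,d\mu_1=\int\Phi\,d\mu_0$. This gives total mass one and properties 2 and 3. Property 1 holds by construction. □

### B.4 The two priors

Since $r$ is bounded by a negative power of $n$ uniformly in $\rho$, we can fix $M$ with $nr^{2M+2}\to0$. Put $b=\epsilon_1r^{1/s}$ and $\delta=\epsilon_2r$. The small constants are chosen in the order $\eta,\epsilon_1,\epsilon_2$.

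For $z\in\mathbb Z^p$, the functions $\zeta_z(x)=\prod_{l}(1-|x_l/b-z_l|)_+$ sum to one, and at most $2^p$ of them are positive at any point. Let $(\Pi^z,U^z)$ be independent with law $\mu_\iota$, and write $\mathbb E_\iota$ for the corresponding expectation. On $\mathcal X_d$, insert in (8)

$$\pi_j(x)=\prod_{z:\,\zeta_z(x)>0}\Pi_j^z,\qquad u_j(x)=\delta\,\omega_d(x)\sum_z\zeta_z(x)U_j^z.$$

Outside $\mathcal X_d$, take $\pi_j=1$ and $u_j=0$. Finally, set $q=\tilde q/\bar m$, where $\bar m=\int m\,d\nu$.

For small $\eta$ and large $n$, A1 holds and both $m$ and $\ell$ lie in $[1/2,2]$. The functions $u_j$ are $O(\delta)$ and, as $b\le d$, have Lipschitz constants $O(\delta/b)$. Their $s$-Hölder constants are therefore $O(\delta/b^s)=O(\epsilon_2/\epsilon_1^s)$, and A2 holds for small $\epsilon_2$. For $y\ge t-\tau$, property 1 gives

$$f_x(y)=h_x(y)\exp\{-\iota\sigma\delta\,\omega_d(x)\}.\tag{11}$$

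Hence A3 holds for small $\epsilon_2$, and the two values of $f_0(t)$ differ by a quantity of order $r$.

We remove the normaliser by a familiar reweighting. As prior $\iota$, take the above law weighted by $\bar m^n/Z$, where $Z=\mathbb E_\iota\bar m^n$. By (9) and property 2, $Z$ does not depend on $\iota$. With respect to $\prod_i\nu(dx_i)Q_{x_i}(do_i)$, the sample has mixture density

$$Z^{-1}\,\mathbb E_\iota\prod_{i=1}^n\ell(x_i,o_i).\tag{12}$$

The covariates have density $Z^{-1}\mathbb E_\iota\prod_im(x_i)$, which is the same under both priors.

### B.5 The distance between the mixtures

Condition on the covariates. Join two covariates in $\mathcal X_d$ if their distance is less than $2b$, and call the connected components clusters. Different clusters involve disjoint sets of the variables $(\Pi^z,U^z)$, so (12) factorises over clusters. Records outside $\mathcal X_d$ have the same conditional law under both priors.

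The records in a cluster $\mathcal C$ of size $k$ have conditional density

$$F_\iota=\frac{\mathbb E_\iota\prod_{i\in\mathcal C}\ell(x_i,o_i)}{\mathbb E_0\prod_{i\in\mathcal C}m(x_i)}\ge4^{-k}.$$

Setting every $u_j$ to zero changes the numerator by $O(k2^k\delta)$. By property 2, the result does not depend on $\iota$. Thus $|F_0-F_1|\lesssim8^k\delta$, and the squared Hellinger distance for the cluster is $O(256^k\delta^2)$, uniformly in $k$.

For $k<K$ there is a much better bound. Expand the numerator by (10), choosing one index $j_i$ for each claim. Then expand in the variables $u_{j_i}(x_i)$ to total degree $M$, with a uniform remainder $O(\delta^{M+1})$. Each claim contributes at most one coordinate of $\Pi^z$ for a given $z$. Furthermore, $U_j^z$ can enter through a claim only if that claim contributes $\Pi_j^z$. Every term is therefore a product over $z$ of monomials covered by property 3. By independence over $z$, their means agree under the two laws, and $|F_0-F_1|\lesssim\delta^{M+1}$.

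It remains to count clusters. Given the prior variables, the covariates are independent with $\nu$-density $m/\bar m\le4$. Every cluster contains a spanning tree, so the expected number of clusters of size $k$ is at most

$$\binom nk k^{k-2}\,4d^p\,\{4(2b)^p\}^{k-1}\le 4e\,nd^p\,(2^{p+2}e\,nb^p)^{k-1}.$$

By (6), $nb^p\le\epsilon_1^p$. For small $\epsilon_1$, the sum of the cluster bounds over $k\ge K$ is thus dominated by its first term. Subadditivity and (4) give

$$H^2\lesssim n\delta^{2M+2}+\delta^2nd^p(nb^p)^{K-1}\le nr^{2M+2}+\epsilon_2^2,$$

with a constant that does not depend on $\epsilon_2$. For small $\epsilon_2$ and large $n$ we have $H\le1/2$. Now (5) and (11) give $\mathcal R_n\gtrsim r_{n,K}$. □

## Appendix C: Proof of Theorem 3

We use the classical greedy argument for covering by intervals. The windows cover the same set as the layers. Put $t_0=0$, and let $t_j$ be the largest right endpoint among windows whose left endpoint is at most $t_{j-1}$. The sequence increases strictly until the first $k$ with $t_k\ge t-\tau$. Since $J$ contains no limit, $t_k>t+\tau$.

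Each $(t_{j-1},t_j]$ lies in a window, and every subinterval $(a,a']$ of a window is a link. Replacing $t_k$ by $t+\tau$ therefore gives a chain of length $k$.

Let $I_j=(t_{j-1},t_{j-1}+\epsilon)$ for $j\le k$. Choose $\epsilon$ so small that each $(t_{j-1},t_{j-1}+\epsilon]$ lies below $t-\tau$ and contains no deductible or limit. For $j<k$, a window meeting $I_j$ has left endpoint at most $t_{j-1}$, and hence right endpoint at most $t_j$. So no window meets two of the intervals. Every cover of $(0,t]$ needs at least $k$ windows, and thus $k=K$.

To verify (1), consider a value of $W$ with $T<t_{j-2}+\epsilon$ and $G(C>t_{j-1}\mid W)>0$. Then $T\le t_{j-2}$, so one of the windows of this value contains $I_{j-1}$. Its right endpoint is a possible limit given $W$ and lies in $[t_{j-2}+\epsilon,t_{j-1}]$. Hence the right side of (1) is positive whenever the left side is. As $G$ has finite support, a constant $\Lambda$ exists.

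Theorems 1 and 2 now apply with the same $K$. □

## Appendix D: Proof of Theorem 4

Use the filtration generated by the size of the auxiliary sample, its covariates and contracts, and the past of its counting processes. The index of the followed claim is predictable. Thus $N_x^*$ has intensity $\alpha^*(y)$ equal to the hazard of that claim, or zero if no claim is at risk.

By A1, A2 and the condition on $G$, there is $\lambda>0$ such that, for $y\le t+\tau$ and $\epsilon\le2$,

$$\Pr(\text{no auxiliary claim within }\epsilon\text{ of }x\text{ is at risk at }y)\le e^{-\lambda n\epsilon^p}.\tag{13}$$

Hence $\mathbb E|\alpha^*(y)-\alpha_x(y)|\lesssim n^{-s/p}$. Taking expectations in $\hat S_x(y)=1-\int_0^y\hat S_x(u-)\,dN_x^*(u)$ gives

$$\mathbb E\hat S_x(y)=1-\int_0^y\alpha_x(u)\,\mathbb E\hat S_x(u)\,du+O(n^{-s/p}).$$

By Gronwall's inequality, $\mathbb E\hat S_x(y)=S_x(y)+O(n^{-s/p})$, uniformly in $x$ and $y\le t+\tau$.

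Let $\Gamma$ and $V$ be the matrix and vector in (3). Put $v=nd^{p+1}$ and $\gamma=\{c_0(t),d\nabla c_0(t)\}$, with the gradient taken in $(x,y)$. The exposure is bounded above and below, so $\lambda_{\min}(\mathbb E\Gamma)\gtrsim v$ and $\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\lesssim v$. Independence of the two samples and the identity $\alpha S/h=c$ give

$$\|\mathbb E(V-\Gamma\gamma)\|\lesssim v(\rho d^2+n^{-s/p}).$$

It remains to bound the variance of $V$. Let $\hat S_x^\epsilon$ be constructed using only auxiliary claims at distance less than $\epsilon$ from $x$. It can differ from $\hat S_x$ only if $N_x^*$ jumps while none of these claims is at risk. By (13) and the bound on the intensity, this has probability $O(e^{-\lambda n\epsilon^p})$.

For $\epsilon=|x-x'|/2$, the processes $\hat S_x^\epsilon$ and $\hat S_{x'}^\epsilon$ are independent. Therefore

$$|\operatorname{Cov}\{\hat S_x(y),\hat S_{x'}(y')\}|\lesssim\exp(-\lambda2^{-p}n|x-x'|^p).$$

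The right side has integral $O(1/n)$ in $x'$. So the conditional variance of each coordinate of $V$, given the main sample, has mean

$$O(nd^{p+1}+n^2d^{p+2}/n)=O(v).$$

The conditional mean is a sum of independent bounded terms, each nonzero with probability $O(d^{p+1})$, so it also has variance $O(v)$.

Since $v^{-1/2}=r_n^*$ and $\rho d^2\le r_n^*$, Lemma 1 completes the proof. □
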